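\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tcolorbox}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\bar{\beta}}
\newcommand{\eone}{\mathbf{e}_1}

\title{Bregman Proximal Gradient with Extrapolation Can Need $e^{\Omega(\sqrt d)}$ Iterations on Poisson Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case complexity of the Bregman Proximal Gradient algorithm with extrapolation (BPGe) of Zhang, Barrio, Mart\'{\i}nez, Jiang and Cheng on unregularized Poisson linear inverse problems with $d$ unknowns. The kernel is Burg's entropy, the stepsize is a fixed fraction of $1/L$, and the line search parameters are fixed. After the usual normalization, the coordinates of the starting point are at least $1/d$ and have mean at most one. In this setting the algorithm without extrapolation (BPG) reaches any fixed accuracy in $O(d\log d)$ iterations. We prove that BPGe needs $\exp(\Theta(\sqrt d))$ iterations in the worst case to reach a fixed small accuracy, for every choice of parameters with nonzero extrapolation. For a range of parameters that includes the recommended stepsize and line search constant, the lower bound also holds with high probability for random matrices with a point source, from starting points whose maximum-norm distance to the solution is $O(1/\sqrt d)$. Finally, we show that one additional coordinatewise test in the line search restores the rate $O(d\log N/N)$ of BPG after $N$ iterations.
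\end{abstract}

\section{Introduction}\label{Sec:1}

Bregman distances allow first-order methods to handle objective functions whose gradient is not Lipschitz continuous. The basic scheme is the Bregman Proximal Gradient algorithm (BPG), analyzed in \cite{BBT,LFN} for convex problems and in \cite{BSTV} for nonconvex ones. One of its standard applications is the reconstruction of a nonnegative signal from Poisson data.

BPG is often slow in practice. To speed it up, Zhang, Barrio, Mart\'{\i}nez, Jiang and Cheng \cite{ZBMJC} added an extrapolation step of the type used in \cite{WCP}, with a coefficient selected by a line search on Bregman distances. They proved that a Lyapunov sequence decreases along the resulting algorithm (BPGe), and that the smallest Bregman distance between consecutive iterates is $O(1/N)$ after $N$ steps. They also observed large gains over BPG on random Poisson problems. Related tests appear in \cite{MOPS,TFT,TTI}.

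Our goal is to find out whether these results can be strengthened to a complexity bound that is as good as the one for BPG. We consider the problem used in the Poisson experiments of \cite[Section 5.1]{ZBMJC},
\begin{equation}\label{PLIP}\tag{PLIP}
\Psi^\ast:=\min\bigg\{\Psi(x):=\sum_{i=1}^m\Big(b_i\log\frac{b_i}{(Ax)_i}+(Ax)_i-b_i\Big):\ x\in\R^d_+\bigg\},
\end{equation}
with Burg's entropy $h(x)=-\sum_j\log x_j$ as kernel and with $L=\|b\|_1$. For a stepsize $\lambda/L$, where $0<\lambda\le1$, the BPGe iteration reads
\begin{equation*}
\left\{
\begin{aligned}
&y^k=x^k+\beta_k(x^k-x^{k-1}),\\
&x^{k+1}=\arg\min_x\Big\{\langle\nabla\Psi(y^k),x\rangle+\frac L\lambda D_h(x,y^k)\Big\}.
\end{aligned}
\right.
\end{equation*}
Here $x^{-1}=x^0$, and $\beta_k$ is the first of the numbers $\beta_0,\eta\beta_0,\eta^2\beta_0,\dots$ for which $D_h(x^k,y^k)\le\rho\,D_h(x^{k-1},x^k)$.

Scale the problem so that $b$ and each column of $A$ sum to one, and call $x^0$ \emph{regular} if $\min_jx_j^0\ge1/d$ and $\|x^0\|_1\le d$. From such a point BPG satisfies $\Psi(x^N)-\Psi^\ast=O(d\log N/N)$, see \cite{LFN,DMT}. For fixed $\lambda\in(0,1]$ and $\beta_0,\eta,\rho\in(0,1)$ we prove the following, with constants $c,C>0$ that depend only on these parameters.
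\begin{enumerate}[(i)]
\item For all large $d$ there are a problem with two measurements and a regular starting point for which BPGe has $\Psi(x^k)-\Psi^\ast\ge1/50$ during $e^{\Omega(\sqrt d)}$ iterations (Theorem~\ref{Th:lower} and Corollary~\ref{Cor:explicit}).
\item Under two explicit conditions on the parameters, the same happens with high probability when $A$ has independent uniform entries, the signal is a point source, $m/\log d\to\infty$ and $\log m=o(\sqrt d)$. The starting point can be the exact solution plus a background of height $O(1/\sqrt d)$ (Corollary~\ref{Cor:random}).
\item The exponent $\sqrt d$ is sharp. For every problem and every regular $x^0$, with $\Delta=\Psi(x^0)-\Psi^\ast$, BPGe satisfies (Theorem~\ref{Th:upper})
\[
\Psi(x^N)-\Psi^\ast\le C\,e^{C\min\{\Delta,\sqrt d\}}\;\frac{d\log(1+N)}{N}.
\]
\item A coordinatewise safeguard in the line search removes the exponential factor. If its threshold is large enough, it intervenes only finitely many times in each run (Theorem~\ref{Th:safe}).
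\end{enumerate}

The slowdown occurs because the line search compares two \emph{sums} over the coordinates. Many slowly moving coordinates leave enough slack for a single one to shrink geometrically, and this can last for a number of steps of order $\sqrt d$. The small coordinate then recovers very slowly, since its reciprocal decreases only by a bounded amount at each step.

The closest earlier result that we know is due to Chen, Li and So \cite{CLS}. They show that Bregman methods can stay arbitrarily long near certain nonstationary boundary points, and the slow recovery just described is the same boundary effect. Their convex example is started close to the trap, and their example with a good starting point is nonconvex. Here the problem is convex, BPG solves it in polynomially many steps from the same point, and it is the extrapolation that produces the trap.

Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB} proved an $\Omega(1/N)$ lower bound for Bregman methods, with a kernel constructed together with the objective. They also gave numerical evidence that an inertial method with nonadaptive coefficients can fail for general kernels. Aguirre and Ostrovskii \cite{AO} obtained $\Omega(1/N)$ for the Shannon entropy, and De Marchi, Malitsky and Taylor \cite{DMT} showed that $\log N/N$ is tight for proximal mirror descent with general logarithmic barriers. Those lower bounds are polynomial, and they match the rate of the basic method up to logarithmic factors. Ours concerns one algorithm, but it separates that algorithm from BPG superpolynomially, for a standard kernel and a standard objective. Accelerated Bregman methods of a different design are studied in \cite{HRX,YTT}, and our lower bound does not apply to them.

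Section~\ref{Sec:2} fixes the normalization and collects elementary inequalities. Section~\ref{Sec:3} states the algorithm and the recurrences that it satisfies. The lower bound, the upper bound and the safeguard are treated in Section~\ref{Sec:4}. Section~\ref{Sec:5} applies the lower bound to explicit and to random problems, and Section~\ref{Sec:6} concludes.

\section{Preliminaries}\label{Sec:2}

We write $\R^d_{++}$ for the open positive orthant, $\eone$ for the first coordinate vector, and $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$. We always assume that $d\ge2$, that $A=(a_{ij})\in\R_+^{m\times d}$ has no zero row or column, and that $b\in\R^m_{++}$.

\subsection{Burg's Entropy}

The Bregman distance of $h$ is
\[
D_h(x,y)=\sum_{j=1}^d\varphi(x_j/y_j),\qquad \varphi(t):=t-1-\log t,\qquad x,y\in\R^d_{++}.
\]
The function $\varphi$ decreases on $(0,1]$ and increases on $[1,\infty)$. From $\log t\le t/2$ and $\varphi(t)=\int_1^t(s-1)s^{-1}\,ds$ we get
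\begin{align}
&t\le2(1+\varphi(t)),\qquad (t-1)^2\le2\max\{1,t\}\,\varphi(t), &&t>0,\label{Eq:phi1}\\
&\varphi(1+\beta t)=\beta^2\int_0^t\frac{s\,ds}{1+\beta s}\ge\beta^2\varphi(1+t), &&t\ge0,\ 0\le\beta\le1.\label{Eq:phi2}
\end{align}
The function $\Psi$ is convex, and $Lh-\Psi$ is convex on $\R^d_{++}$ for $L=\|b\|_1$ \cite[Lemma 7]{BBT}.

\subsection{Normalized Problems and Regular Starting Points}

Let $\alpha_j$ be the sum of the $j$-th column of $A$. The substitution
\begin{equation}\label{Eq:scale}
a_{ij}\to a_{ij}/\alpha_j,\qquad b\to b/L,\qquad x_j\to\alpha_jx_j/L
\end{equation}
divides $\Psi$ by $L$, preserves $D_h$ and commutes with extrapolation. It therefore maps a run of BPGe with stepsize $\lambda/L$ to a run with stepsize $\lambda$ and the same coefficients $\beta_k$.

\begin{definition}
Problem \eqref{PLIP} is \emph{normalized} if $b$ and every column of $A$ sum to one. A starting point of a normalized problem is \emph{regular} if $\min_jx^0_j\ge1/d$ and $\|x^0\|_1\le d$.
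\end{definition}

Unless we say otherwise, problems are normalized. Then $L=1$, and for $x\in\R^d_{++}$,
\begin{equation}\label{Eq:q}
\partial_j\Psi(x)=1-q_j(x),\qquad q_j(x):=\sum_{i=1}^m\frac{b_ia_{ij}}{(Ax)_i}\ge0,\qquad\sum_{j=1}^dx_jq_j(x)=1 .
\end{equation}
Moreover, for $x\in\R^d_+\setminus\{0\}$,
\begin{equation}\label{Eq:radial}
\Psi(x)=\varphi(\|x\|_1)+\Psi(x/\|x\|_1).
\end{equation}
Since $\Psi$ is lower semicontinuous, it has a minimizer $x^\ast$, which we fix. It satisfies $\|x^\ast\|_1=1$ and $Ax^\ast\in\R^m_{++}$. For $x\in\R^d_{++}$ we have $x^\ast\le x/\min_jx_j$ coordinatewise, so
\begin{equation}\label{Eq:gap}
\Psi(x)-\Psi^\ast=\|x\|_1-1+\sum_{i=1}^mb_i\log\frac{(Ax^\ast)_i}{(Ax)_i}\le\|x\|_1-1+\log\max_j\frac1{x_j}.
\end{equation}
In particular, $\Delta:=\Psi(x^0)-\Psi^\ast\le2d$ when $x^0$ is regular.

\section{The BPGe Algorithm for Poisson Problems}\label{Sec:3}

We recall the two parts of the method of \cite{ZBMJC} in the present setting. As $\Psi$ is convex, the factor $C_k$ in their line search equals one. A trial point outside $\R^d_{++}$, where $D_h$ is not finite, is rejected.

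\begin{tcolorbox}
\textbf{Algorithm 1: BPGe} for a normalized problem.
\smallskip\hrule\smallskip
\textbf{Data:} parameters $\lambda\in(0,1]$ and $\beta_0,\eta,\rho\in(0,1)$.\\
\textbf{Initialization:} $x^{-1}=x^0\in\R^d_{++}$.\\
\textbf{General step:} for $k=0,1,2,\dots$, obtain $\beta_k$ from Algorithm 2 and set
\[
y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad
x^{k+1}=\arg\min_{x\in\R^d_{++}}\big\{\lambda\langle\nabla\Psi(y^k),x\rangle+D_h(x,y^k)\big\}.
\]
\end{tcolorbox}

\begin{tcolorbox}
\textbf{Algorithm 2: Line Search} at iteration $k$.
\smallskip\hrule\smallskip
Return the first trial value $\beta\in\{\beta_0,\eta\beta_0,\eta^2\beta_0,\dots\}$ such that
\begin{equation}\label{Eq:test}
y:=x^k+\beta(x^k-x^{k-1})\in\R^d_{++}\quad\text{and}\quad D_h(x^k,y)\le\rho\,D_h(x^{k-1},x^k).
\end{equation}
\end{tcolorbox}

The line search terminates, because \eqref{Eq:test} holds for all small $\beta\ge0$. We call any choice of coefficients $\beta_k\in[0,\beta_0]$ that satisfy \eqref{Eq:test} \emph{admissible}. The choice $\beta_k\equiv0$ is admissible and gives BPG. We use the notation
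\[
w^k_j:=\frac1{x^k_j},\qquad v^k_j:=w^k_j-w^{k-1}_j,\qquad r^k_j:=\frac{x^{k-1}_j}{x^k_j}=1+\frac{v^k_j}{w^{k-1}_j},\qquad\sigma_\beta(r):=\frac1{1-\beta(r-1)},
\]
\[
D_k:=D_h(x^{k-1},x^k)=\sum_j\varphi(r^k_j),\qquad F_k:=\lambda(\Psi(x^k)-\Psi^\ast),\qquad H_k:=F_k+D_k .
\]
The trial point in \eqref{Eq:test} has $y_j>0$ exactly when $\beta(r_j^k-1)<1$, and then $x_j^k/y_j=\sigma_\beta(r^k_j)$.

\begin{proposition}\label{Prop:rec}
For admissible coefficients the iterates are well defined, and for all $j$ and $k\ge0$,
\begin{align}
w_j^{k+1}&=1/y_j^k+\lambda(1-q_j(y^k))\ge\lambda,\label{Eq:w}\\
r_j^{k+1}&=\sigma_{\beta_k}(r_j^k)+\lambda x_j^k(1-q_j(y^k)),\label{Eq:r}\\
v_j^{k+1}&=B_j^kv_j^k+\lambda(1-q_j(y^k)),\qquad B_j^k:=\beta_k\frac{x_j^{k-1}}{y_j^k}=\beta_kr_j^k\sigma_{\beta_k}(r_j^k).\label{Eq:v}
\end{align}
In addition,
\begin{equation}\label{Eq:ratio}
r_j^k\le2(1+D_k),\qquad\sigma_{\beta_k}(r_j^k)\le2(1+D_k).
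\end{equation}
\end{proposition}
\begin{proof}
Up to a constant, $x^{k+1}$ minimizes $\sum_j(\omega_jx_j-\log x_j)$ with $\omega_j=1/y_j^k+\lambda(1-q_j(y^k))$. By \eqref{Eq:q} we have $q_j(y^k)\le1/y_j^k$, so $\omega_j\ge\lambda$. This gives \eqref{Eq:w}, and multiplication by $x_j^k$ gives \eqref{Eq:r}. The identity
\begin{equation}\label{Eq:dual}
\frac1{y_j^k}-\frac1{x_j^k}=\frac{\beta_k(x_j^{k-1}-x_j^k)}{x_j^ky_j^k}=B_j^kv_j^k
\end{equation}
gives \eqref{Eq:v}. Both $\varphi(r_j^k)$ and $\varphi(\sigma_{\beta_k}(r_j^k))$ are at most $D_k$, so \eqref{Eq:ratio} follows from \eqref{Eq:phi1}.
\end{proof}

Thus BPGe is a momentum method in the variables $w_j$, but its momentum $B_j^k$ may exceed one. The map $\sigma_\beta$ has two fixed points, $1$ and $1/\beta$, and
\begin{equation}\label{Eq:sigma}
\sigma_\beta(r)<r\quad\text{for }1<r<1/\beta,
\end{equation}
because $r/\sigma_\beta(r)-1=(r-1)(1-\beta r)$. The second fixed point corresponds to a coordinate that tends to zero geometrically.

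We now fix some constants. Let $\bb$ be the largest trial value $\eta^i\beta_0$ with $\bb^2<\rho$, and put
\[
\rho':=\frac{\rho+\bb^2}2,\qquad\gamma:=\frac{1+\beta_0}2,\qquad V:=\frac1{1-\gamma}=\frac2{1-\beta_0}.
\]
As $r\downarrow1$ we have $r\sigma_{\beta_0}(r)\to1$ and $\varphi(\sigma_{\bb}(r))/\varphi(r)\to\bb^2$. By monotonicity in $\beta$, we can therefore fix $\delta\in(0,1/2]$ such that
\begin{align}
\beta r\sigma_\beta(r)&\le\gamma &&\text{for }0<r\le1+\delta,\ 0\le\beta\le\beta_0,\label{Eq:d1}\\
\varphi(\sigma_\beta(r))&\le\rho'\varphi(r) &&\text{for }1\le r\le1+\delta,\ 0\le\beta\le\bb.\label{Eq:d2}
\end{align}
For $r\le1$ the left side of \eqref{Eq:d1} is at most $\beta_0$. Note also that \eqref{Eq:d1} implies $1+\delta<1/\bb$.

\section{Complexity Analysis of BPGe}\label{Sec:4}

The letter $C$ denotes positive constants that depend only on the parameters $\lambda,\beta_0,\eta,\rho$ and may change from line to line. We begin with the descent property, which is essentially \cite[Lemma 1]{ZBMJC}. We include the short proof because our kernel does not have full domain.

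\begin{lemma}\label{Lem:descent}
For admissible coefficients the following statements hold.
\begin{enumerate}[(i)]
\item $\lambda(\Psi(x^{k+1})-\Psi(u))\le D_h(u,y^k)-D_h(u,x^{k+1})$ for all $u\in\R^d_{++}$.
\item $H_{k+1}\le H_k-(1-\rho)D_k$. Hence $H_k\le H_0=\lambda\Delta$ and $\sum_{l\ge k}D_l\le H_k/(1-\rho)$.
\item If $x^0$ is regular and $k\ge1$, then $H_k\le2d\rho^{\lfloor k/2\rfloor}+\max_{k/2\le l\le k}F_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
The convexity of $h-\lambda\Psi$ and of $\Psi$ gives
\[
\lambda\Psi(x^{k+1})\le\lambda\Psi(u)+\lambda\langle\nabla\Psi(y^k),x^{k+1}-u\rangle+D_h(x^{k+1},y^k).
\]
Since $\lambda\nabla\Psi(y^k)=\nabla h(y^k)-\nabla h(x^{k+1})$, the last two terms add up to $D_h(u,y^k)-D_h(u,x^{k+1})$. This proves (i). Taking $u=x^k$ and using \eqref{Eq:test} proves (ii). For (iii), write (ii) as $H_{l+1}\le\rho H_l+(1-\rho)F_l$ and iterate from $l=\lceil k/2\rceil$, where $H_l\le2d$.
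\end{proof}

\subsection{The Lower Bound}\label{Sec:lower}

The collapse of the first coordinate does not depend on a special matrix or on the vector $b$. We only need the entries in each row to be comparable in the following sense.

\begin{assumption}\label{Ass}
The entries of $A$ are positive, and $\Gamma,\Lambda\ge1$ are numbers such that
\[
a_{ij}\le\frac\Gamma d\sum_{l=2}^da_{il}\qquad\text{and}\qquad a_{i1}\le\Lambda a_{ij}\qquad\text{for all }i,j.
\]
\end{assumption}

It follows at once from \eqref{Eq:q} that
\begin{equation}\label{Eq:qbound}
q_j(y)\le\frac{\Gamma}{d\,\min_{l\ge2}y_l},\qquad q_1(y)\le\frac\Lambda{\|y\|_1},\qquad y\in\R^d_{++}.
\end{equation}

Fix $R\ge1/\bb$. If $\bb+\eta>1$, take $R$ so large that also $\eta(1-1/R)\ge1-\bb$. Then fix $K$ with
\begin{equation}\label{Eq:K}
K\ge V/\delta,\qquad(\rho-\rho')\lambda^2K^2\ge128\,\varphi(R).
\end{equation}
Both constants depend only on the parameters, and $K\ge4$. We call $x_2,\dots,x_d$ the \emph{background} and consider starting points with
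\begin{equation}\label{Eq:start}
K/\sqrt d\le x_j^0\le1/K,\qquad j=2,\dots,d.
\end{equation}
Two times play a role,
\[
T:=\Big\lfloor\frac{\sqrt d}{KV}\Big\rfloor\qquad\text{and}\qquad T':=\Big\lfloor\frac d{8\Gamma V}\Big\rfloor .
\]
In the next three lemmas Assumption~\ref{Ass} and \eqref{Eq:start} hold, $x_1^0>0$ is arbitrary, and $\beta_k$ is given by Algorithm 2. We take $d$ so large that $\sqrt d\ge\max\{K^2,8\Gamma\}$ and $1\le T\le\sqrt d\le T'$. In this subsection $C$ may also depend on $\Gamma$, but not on $\Lambda$.

We first show that the background decays steadily until time $T'$.

\begin{lemma}\label{Lem:background}
Let $0\le k\le T'$.
\begin{enumerate}[(i)]
\item $q_j(y^k)\le1/2$ for all $j$.
\item If $k\ge1$, then $v_j^k\ge\lambda/2$ for all $j$. Consequently $r_j^k>1$ and $\lambda x_j^k\le2/k$.
\item If $x_j^0\le1/K$, then $v_j^k\le V$ and $r_j^k\le1+\delta$. In particular,
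\begin{equation}\label{Eq:wbg}
w_j^k\le\sqrt d/K+Vk\le d/(4\Gamma),\qquad j\ge2.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the stated bounds on $v^l$ hold for all $l\le k$. This is true for $k=0$, as $v^0=0$. Summing them gives \eqref{Eq:wbg} and the last assertion of (ii). If $x_j^0\le1/K$, then $w_j^{k-1}\ge K$, so
\[
1\le r_j^k\le1+V/K\le1+\delta .
\]
For such $j$ we get $\sigma_{\beta_k}(r_j^k)\le2$, and $B_j^k\le\gamma$ by \eqref{Eq:d1}. Hence $y_l^k\ge x_l^k/2\ge2\Gamma/d$ for $l\ge2$, and \eqref{Eq:qbound} yields (i). Now \eqref{Eq:v} gives $v_j^{k+1}\ge\lambda/2$ for all $j$, and $v_j^{k+1}\le\gamma V+1=V$ whenever $x_j^0\le1/K$. This completes the induction.
\end{proof}

Until time $T$, the motion of the background leaves a fixed amount of slack in the line search.

\begin{lemma}\label{Lem:search}
Let $1\le k\le T$.
\begin{enumerate}[(i)]
\item Every trial value $\beta>\bb$ fails the test \eqref{Eq:test}.
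\item Every trial value $\beta\le\bb$ with $\beta(r_1^k-1)\le1-1/R$ passes it.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Such a value has $\beta^2\ge\rho$. We may assume that the trial point $y$ is positive. All $r_j^k$ exceed one, so $\sigma_\beta(r_j^k)>1+\beta(r_j^k-1)$. By \eqref{Eq:phi2}, $D_h(x^k,y)>\beta^2D_k\ge\rho D_k$.

(ii) For $j\ge2$, Lemma~\ref{Lem:background} gives $w_j^{k-1}\le2\sqrt d/K$ and $v_j^k\ge\lambda/2$. Thus $\lambda K/(4\sqrt d)\le r_j^k-1\le\delta$, and by \eqref{Eq:phi1},
\[
\sum_{j\ge2}\varphi(r_j^k)\ge\frac{d-1}4\cdot\frac{\lambda^2K^2}{16d}\ge\frac{\lambda^2K^2}{128}.
\]
The trial point is positive and $1\le\sigma_\beta(r_1^k)\le R$. From \eqref{Eq:d2} and \eqref{Eq:K} we conclude that
\[
D_h(x^k,y)\le\varphi(R)+\rho'\sum_{j\ge2}\varphi(r_j^k)\le\rho\sum_{j\ge2}\varphi(r_j^k)\le\rho D_k.\qedhere
\]
\end{proof}

The next lemma limits the speed at which the first coordinate can recover. It is valid at all times.

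\begin{lemma}\label{Lem:recovery}
If $x^0$ is regular, then $v_1^k\ge-C\Lambda$ for every $k\ge0$.
\end{lemma}
\begin{proof}
Let $1\le k\le T'$. By Assumption~\ref{Ass} and \eqref{Eq:wbg},
\[
(Ax^\ast)_i\le\max_ja_{ij}\le\frac\Gamma d\sum_{l\ge2}a_{il}\le(Ax^k)_i .
\]
So the identity in \eqref{Eq:gap} and Lemma~\ref{Lem:background}(ii) give $F_k\le\lambda\|x^k\|_1\le2d/k$. By Lemma~\ref{Lem:descent}(iii),
\[
H_{T'}\le2d\rho^{\lfloor T'/2\rfloor}+4d/T'\le C.
\]
For $k\ge T'$ we therefore have $D_k\le C$ and, by \eqref{Eq:radial}, $\lambda\varphi(\|x^k\|_1)\le F_k\le C$. The latter bound implies $\|x^k\|_1\ge1/C$, and then $\|y^k\|_1\ge1/C$ by \eqref{Eq:ratio}. Hence $q_1(y^k)\le C\Lambda$ by \eqref{Eq:qbound}. For $k\le T'$ the same bound follows from Lemma~\ref{Lem:background}(i).

If $v_1^k<0$, then $r_1^k<1$ and so $B_1^k\le\beta_0$. Thus \eqref{Eq:v} gives $(v_1^{k+1})^-\le\beta_0(v_1^k)^-+C\Lambda$ for every $k$. Since $v_1^0=0$, the claim follows.
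\end{proof}

We can now prove the main result. Its first part covers all parameters, with a tuned value of $x_1^0$. Its second part needs no tuning, because the backtracking itself keeps the collapse going.

\begin{theorem}\label{Th:lower}
Let $\lambda\in(0,1]$ and $\beta_0,\eta,\rho\in(0,1)$, and let $K$ be as in \eqref{Eq:K}. There is $c>0$, depending only on these parameters, with the following property. Consider a normalized problem that satisfies Assumption~\ref{Ass}, and any $x_2^0,\dots,x_d^0$ that satisfy \eqref{Eq:start}. Then $x^0$ is regular and BPGe satisfies
\begin{equation}\label{Eq:trap}
x_1^k\le e^{-c\sqrt d}\qquad\text{for all }k\text{ with }\sqrt d\le k\le e^{c\sqrt d}/\Lambda
\end{equation}
in each of the following cases:
\begin{enumerate}[(i)]
\item for at least one $x_1^0\in[1/K,\,2/(\lambda\bb)]$, provided that $d\ge d_0$;
\item for every $x_1^0\in[\xi,d/2]$, provided that $\bb+\eta>1$, $\bb(1+\lambda\xi)>1$ and $d\ge d_0$.
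\end{enumerate}
The threshold $d_0$ depends only on the parameters, on $\Gamma$ and, in case (ii), on $\xi$.
\end{theorem}
\begin{proof}
Regularity is clear for large $d$. Put $\underline r:=(1+1/\bb)/2$. By \eqref{Eq:sigma} we can choose an integer $k_0\ge1$, depending only on the parameters, with $\sigma_{\bb}(\underline r)+2/k_0\le\underline r$. We claim that in both cases
\begin{equation}\label{Eq:collapse}
r_1^k\ge\underline r\qquad\text{for }k_0\le k\le T.
\end{equation}

\medskip\noindent\emph{Case (i).} We regard the run as a function of $t=x_1^0$ and put $t_0:=2/(\lambda\bb)$. We construct numbers $t_0\ge t_1\ge\dots\ge t_T>1/K$ such that, for $1\le k\le T$,
\begin{equation}\label{Eq:shoot}
x^0,\dots,x^k\text{ are continuous and }r_1^k\le1/\bb\text{ on }[1/K,t_k],\qquad r_1^k(t_k)=1/\bb .
\end{equation}
At the left endpoint, Lemma~\ref{Lem:background}(iii) applies with $j=1$. It gives
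\begin{equation}\label{Eq:left}
r_1^k(1/K)\le1+\delta<1/\bb\qquad\text{for all }k\le T.
\end{equation}

Since $y^0=x^0$, the point $x^1$ is continuous in $t$. By \eqref{Eq:r} and Lemma~\ref{Lem:background}(i), $r_1^1(t_0)\ge1+\lambda t_0/2>1/\bb$. In view of \eqref{Eq:left}, we may take for $t_1$ the smallest solution of $r_1^1(t)=1/\bb$ in $[1/K,t_0]$.

Suppose that \eqref{Eq:shoot} holds for some $k<T$. On $[1/K,t_k]$ we have $\bb(r_1^k-1)\le1-\bb\le1-1/R$. By Lemma~\ref{Lem:search}, the line search returns $\beta_k=\bb$ on this whole interval, so $x^{k+1}$ is continuous there. By \eqref{Eq:r} and Lemma~\ref{Lem:background}(i),
\[
r_1^{k+1}(t_k)\ge\sigma_{\bb}(1/\bb)=1/\bb .
\]
Using \eqref{Eq:left} again, we take for $t_{k+1}$ the smallest solution of $r_1^{k+1}(t)=1/\bb$ in $[1/K,t_k]$. This completes the construction.

Now choose $x_1^0=t_T$. Then $\beta_k=\bb$ for $1\le k<T$, and $r_1^T=1/\bb$. If $k_0\le k<T$ and $r_1^k\le\underline r$, then \eqref{Eq:r} and Lemma~\ref{Lem:background}(ii) give
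\[
r_1^{k+1}\le\sigma_{\bb}(\underline r)+2/k\le\underline r .
\]
Repeating this would lead to $r_1^T\le\underline r<1/\bb$, a contradiction. Hence \eqref{Eq:collapse} holds.

\medskip\noindent\emph{Case (ii).} We show by induction that $r_1^k\ge1/\bb$ for $1\le k\le T$. By \eqref{Eq:r}, \eqref{Eq:qbound} and \eqref{Eq:start},
\[
r_1^1\ge1+\lambda\xi\Big(1-\frac\Gamma{K\sqrt d}\Big)\ge\frac1{\bb}
\]
for large $d$. Let $r_1^k\ge1/\bb$ with $1\le k<T$. Lemma~\ref{Lem:search}(i) shows that $\beta_k\le\bb$. If $\beta_k=\bb$, then $\beta_k(r_1^k-1)\ge1-\bb$. If $\beta_k<\bb$, then the preceding trial value $\beta_k/\eta\le\bb$ was rejected, and Lemma~\ref{Lem:search}(ii) gives
\[
\beta_k(r_1^k-1)>\eta(1-1/R)\ge1-\bb .
\]
In either situation $r_1^{k+1}\ge\sigma_{\beta_k}(r_1^k)\ge1/\bb$, and \eqref{Eq:collapse} follows.

\medskip\noindent\emph{Conclusion.} Set $c:=(\log\underline r)/(3KV)$. By \eqref{Eq:w} and \eqref{Eq:collapse}, $w_1^T\ge\lambda\,\underline r^{\,T-k_0}\ge e^{2c\sqrt d}$ for large $d$. For $T\le k\le e^{c\sqrt d}/\Lambda$, Lemma~\ref{Lem:recovery} then gives
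\[
w_1^k\ge w_1^T-C\Lambda k\ge e^{2c\sqrt d}-Ce^{c\sqrt d}\ge e^{c\sqrt d},
\]
again for large $d$. Since $T\le\sqrt d$, this proves \eqref{Eq:trap}.
\end{proof}

\subsection{A Matching Upper Bound}\label{Sec:upper}

We drop Assumption~\ref{Ass}. In this subsection the normalized problem is arbitrary, $x^0$ is regular and the coefficients are admissible. The difference between extrapolating in $x$ and extrapolating in $w$ is measured by
\begin{equation}\label{Eq:E}
E_k:=\sum_jx_j^\ast(B_j^k-\beta_k)v_j^k=\beta_k(1+\beta_k)\sum_jx_j^\ast w_j^{k-1}(r_j^k-1)^2\sigma_{\beta_k}(r_j^k)\ge0 .
\end{equation}
The equality uses $v_j^k=w_j^{k-1}(r_j^k-1)$ and $x_j^{k-1}-y_j^k=(1+\beta_k)(x_j^{k-1}-x_j^k)$. In the following lemma we handle the inertial term by passing to positive parts, as Alvarez and Attouch \cite{AA} did in Hilbert spaces.

\begin{lemma}\label{Lem:sum}
Suppose that $v_j^k\le W$ for all $j$ and $k$. Then, for every $N\ge0$,
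\[
\sum_{k=1}^NF_k+\langle x^\ast,w^N\rangle\le d+d\log(1+NW)+\frac1{1-\beta_0}\sum_{k=0}^{N-1}E_k .
\]
\end{lemma}
\begin{proof}
Let $\Phi(x):=\sum_j\big(x_j^\ast/x_j+\log(x_j/x_j^0)\big)$ and $\theta_k:=\Phi(x^k)-\Phi(x^{k-1})$, so that $\theta_0=0$. Letting $u\to x^\ast$ in Lemma~\ref{Lem:descent}(i) gives $F_{k+1}\le\Phi(y^k)-\Phi(x^{k+1})$. We have
\[
\log(y_j^k/x_j^k)\le\beta_k(1-r_j^k)\le-\beta_k\log r_j^k .
\]
Together with \eqref{Eq:dual}, this gives $\Phi(y^k)-\Phi(x^k)\le\beta_k\theta_k+E_k$. Therefore
\begin{equation}\label{Eq:theta}
F_{k+1}+\theta_{k+1}\le\beta_0\theta_k^++E_k .
\end{equation}
As $F_{k+1}\ge0$ and $E_k\ge0$, we get $\theta_{k+1}^+\le\beta_0\theta_k^++E_k$, and hence $\sum_{k<N}\theta_k^+\le(1-\beta_0)^{-1}\sum_{k<N}E_k$. Summing \eqref{Eq:theta} now yields
\[
\sum_{k=1}^NF_k+\Phi(x^N)\le\Phi(x^0)+\frac1{1-\beta_0}\sum_{k<N}E_k .
\]
By regularity $\Phi(x^0)\le d$. By regularity and Jensen's inequality,
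\[
\langle x^\ast,w^N\rangle-\Phi(x^N)=\sum_j\log(x_j^0w_j^N)\le\sum_j\log(1+NWx_j^0)\le d\log(1+NW).\qedhere
\]
\end{proof}

For BPG we have $E_k=0$, we may take $W=1$, and $F_k$ is nonincreasing by Lemma~\ref{Lem:descent}(i). This recovers the known rate \cite{LFN,DMT} in the form
\begin{equation}\label{Eq:BPG}
\Psi(x^N_{\rm BPG})-\Psi^\ast\le\frac{d\,(1+\log(1+N))}{\lambda N}.
\end{equation}

With extrapolation, the bound will involve the exponential of
\[
S:=\sum_{k\ge1}\log(1+D_k).
\]
Lemma~\ref{Lem:descent} alone gives only $S\le C\Delta\le Cd$. To reach $\sqrt d$ we show that most of the initial gap disappears within $O(\sqrt d)$ steps. Put $n:=\lceil\tfrac32\sqrt{d/\lambda}\,\rceil$.

\begin{lemma}\label{Lem:mass}
$\|x^k\|_1\le Cd/k$ for $1\le k\le n$.
\end{lemma}
\begin{proof}
Write $x=x^{k+1}$, $y=y^k$ and $p_j=y_jq_j(y)$, so that $\sum_jp_j=1$. By \eqref{Eq:w}, $y_j=x_j+\lambda x_j(y_j-p_j)$ and $\lambda x_j\le1$. This gives first $y_j\ge x_j-p_j$, and then $y_j\ge x_j+\lambda x_j^2-2p_j$. Let $s_k:=\|x^k\|_1$. Summing over $j$ and using the Cauchy--Schwarz inequality, we obtain
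\begin{equation}\label{Eq:mass}
s_{k+1}+\lambda s_{k+1}^2/d\le s_k+\beta_k(s_k-s_{k-1})+2 .
\end{equation}
By induction, $s_{k+1}-s_k\le2/(1-\beta_0)=V$ for all $k$.

Let $\tau$ be the first index $k\ge1$ with $\lambda s_k^2\le4d$, or $\tau=\infty$ if there is none. Since $s_0=s_{-1}$, another induction in \eqref{Eq:mass} shows that
\[
s_{k+1}+\lambda s_{k+1}^2/(2d)\le s_k\qquad\text{whenever }1\le k+1<\tau .
\]
For $z_k:=\lambda s_k/(2d)$ this reads $z_{k+1}(1+z_{k+1})\le z_k$. By \eqref{Eq:w} we have $z_{k+1}\le1/2$, so
\[
\frac1{z_{k+1}}\ge\frac1{z_k}+\frac1{1+z_{k+1}}\ge\frac1{z_k}+\frac23 .
\]
Thus $2\sqrt{d/\lambda}<s_k\le3d/(\lambda k)$ for $1\le k<\tau$, which forces $\tau\le n$. For $\tau\le k\le n$ we have $s_k\le2\sqrt{d/\lambda}+Vn\le Cd/k$.
\end{proof}

\begin{lemma}\label{Lem:S}
$S\le C\min\{\Delta,\sqrt d\}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{Lem:descent}(ii), $S\le\sum_kD_k\le\lambda\Delta/(1-\rho)$. For the other bound let $S_n:=\sum_{k=1}^n\log(1+D_k)$. If $k\le n$, then \eqref{Eq:ratio} gives
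\[
\log w_j^k=\log w_j^0+\sum_{l=1}^k\log r_j^l\le\log d+n\log2+S_n\le2n+S_n .
\]
By \eqref{Eq:gap} and Lemma~\ref{Lem:mass}, $F_k\le Cd/k+2n+S_n$ for $1\le k\le n$. Since $k\rho^{\lfloor k/2\rfloor}\le C$, Lemma~\ref{Lem:descent}(iii) yields
\begin{equation}\label{Eq:Hk}
H_k\le Cd/k+2n+S_n,\qquad1\le k\le n .
\end{equation}
Summation by parts and the inequality $d\le n^2$ now give
\[
(1-\rho)\sum_{k=1}^nk^2D_k\le\sum_{k=1}^nk^2(H_k-H_{k+1})\le\sum_{k=1}^n(2k-1)H_k\le Cn^3+n^2S_n .
\]
Observe that $1+D_k\le(n/k)^2(1+k^2D_k/n^2)$ and $\sum_{k=1}^n\log(n/k)\le n$. Hence, by Jensen's inequality,
\[
\frac{S_n}n\le2+\log\Big(1+\frac1{n^3}\sum_{k=1}^nk^2D_k\Big)\le2+\log\Big(C+C\,\frac{S_n}n\Big).
\]
This implies $S_n\le Cn$, and then $H_n\le Cn$ by \eqref{Eq:Hk}. Finally, $S\le S_n+H_n/(1-\rho)\le C\sqrt d$.
\end{proof}

\begin{theorem}\label{Th:upper}
Let $\lambda\in(0,1]$ and $\beta_0,\rho\in(0,1)$. For every normalized problem, every regular $x^0$ and all admissible coefficients, in particular those of Algorithm 2,
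\[
\Psi(x^N)-\Psi^\ast\le C\,e^{C\min\{\Delta,\sqrt d\}}\;\frac{d\log(1+N)}N,\qquad N\ge1,
\]
where $C$ depends only on the parameters.
\end{theorem}
\begin{proof}
Choose $p\ge2$ with $\gamma(1+\varphi(1+\delta))^{p-2}\ge4$. We claim that $B_j^k\le\gamma(1+D_k)^p$. If $r_j^k\le1+\delta$, this follows from \eqref{Eq:d1}. Otherwise $D_k\ge\varphi(1+\delta)$, and it follows from the bound $B_j^k\le4(1+D_k)^2$ given by \eqref{Eq:ratio}. By \eqref{Eq:v}, therefore,
\[
(v_j^{k+1})^+\le\gamma(1+D_k)^p(v_j^k)^++1 .
\]
Iterating this inequality shows that $v_j^k\le W:=Ve^{pS}$ for all $j$ and $k$.

Fix $N$ and define the nondecreasing sequence
\[
Z_l:=d+d\log(1+NW)+\frac1{1-\beta_0}\sum_{k<l}E_k,\qquad0\le l\le N.
\]
By Lemma~\ref{Lem:sum}, both $\langle x^\ast,w^{l-1}\rangle$ and $\langle x^\ast,w^l\rangle$ are at most $Z_l$. By \eqref{Eq:phi1},
\[
w_j^{l-1}(r_j^l-1)^2\le2\max\{w_j^{l-1},w_j^l\}\,D_l .
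\]
So \eqref{Eq:E} and \eqref{Eq:ratio} give $E_l\le16D_l(1+D_l)Z_l$. With $a:=16/(1-\beta_0)$, Bernoulli's inequality yields
\[
Z_{l+1}\le\big(1+aD_l(1+D_l)\big)Z_l\le(1+D_l)(1+aD_l)Z_l\le(1+D_l)^{1+a}Z_l .
\]
Thus $Z_N\le e^{(1+a)S}Z_0$. As $H_k$ is nonincreasing, Lemmas~\ref{Lem:descent}(ii) and \ref{Lem:sum} imply
\[
NF_N\le\sum_{k=1}^NH_k\le Z_N+\frac{2d}{1-\rho}\le Ce^{CS}d\log(1+N).
\]
Lemma~\ref{Lem:S} completes the proof.
\end{proof}

For the uniform point $x^0=(1/d,\dots,1/d)$ we have $\Delta\le\log d$ by \eqref{Eq:gap}, so the bound is polynomial in $d$. More generally, a superpolynomial slowdown from a regular point requires $\|x^0\|_1/\log d$ to be unbounded.

\subsection{A Safeguarded Line Search}\label{Sec:safe}

The lower bound exploits the fact that the coordinates share a single inequality. This suggests fixing $U>0$ and accepting a trial value $\beta$ only if, in addition to \eqref{Eq:test},
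\begin{equation}\label{Eq:guard}
\beta\,|x_j^k-x_j^{k-1}|\le U\,x_j^k\min\{x_j^{k-1},y_j\},\qquad j=1,\dots,d .
\end{equation}
The new test is stated in normalized variables. It costs $O(d)$ operations and requires no product with $A$. It holds for all small $\beta$, so the line search still terminates and returns admissible coefficients.

\begin{theorem}\label{Th:safe}
Run BPGe with the additional test \eqref{Eq:guard} on a normalized problem, from a regular point.
\begin{enumerate}[(i)]
\item For all $N\ge1$, with $C$ depending only on $\lambda,\beta_0,\rho$,
\[
\Psi(x^N)-\Psi^\ast\le C\,\frac{(d+U^2)\log\big(1+(U+1)N\big)}N .
\]
\item If $U>\beta_0/(1-\beta_0)$, then for all large $k$ every trial value satisfies \eqref{Eq:guard}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Condition \eqref{Eq:guard} is equivalent to
\begin{equation}\label{Eq:guard2}
\beta\,|v_j^k|\max\{1,x_j^{k-1}/y_j\}\le U .
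\end{equation}
Hence $|B_j^kv_j^k|\le U$, and by \eqref{Eq:v} we may take $W=U+1$ in Lemma~\ref{Lem:sum}. The number $x_j^k$ lies between $x_j^{k-1}$ and $y_j^k$. So \eqref{Eq:guard2} and \eqref{Eq:phi1} give
\[
|(B_j^k-\beta_k)v_j^k|\le U\,\frac{|x_j^{k-1}-y_j^k|}{\max\{x_j^{k-1},y_j^k\}}\le2U\,\frac{|r_j^k-1|}{\max\{1,r_j^k\}}\le U\sqrt{8D_k}.
\]
Since $\|x^\ast\|_1=1$, it follows that $E_k\le U\sqrt{8D_k}$.

Let $\Sigma:=\sum_{k=1}^NH_k$. By Lemma~\ref{Lem:descent}(ii),
\[
(1-\rho)\sum_{k=1}^NkD_k\le\sum_{k=1}^Nk(H_k-H_{k+1})\le\Sigma .
\]
The Cauchy--Schwarz inequality gives $\big(\sum_{k=1}^N\sqrt{D_k}\big)^2\le(1+\log N)\,\Sigma/(1-\rho)$. Recalling that $D_0=0$, we obtain from Lemmas~\ref{Lem:descent}(ii) and \ref{Lem:sum} that $\Sigma\le P+\sqrt{Q\Sigma}$, where
\[
P:=d+d\log\big(1+(U+1)N\big)+\frac{2d}{1-\rho},\qquad Q:=\frac{8U^2(1+\log N)}{(1-\beta_0)^2(1-\rho)} .
\]
Therefore $NF_N\le\Sigma\le2P+Q$, which proves (i).

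(ii) Since $D_k\to0$, we have $r_j^k\to1$. So for large $k$ all trial points are positive, and $x_j^{k-1}/y_j\to1$ uniformly in $\beta\in[0,\beta_0]$. In particular $\limsup_kB_j^k\le\beta_0$.

The iterates are bounded by \eqref{Eq:w}, hence $y^k-x^k\to0$. By (i) and lower semicontinuity, every limit point $\bar x$ of $\{y^k\}$ is a minimizer. At such a point $A\bar x\in\R^m_{++}$, so $q_j$ is continuous there, and optimality gives $0\le q_j(\bar x)\le1$. Consequently $\limsup_k|1-q_j(y^k)|\le1$, and \eqref{Eq:v} yields $\limsup_k|v_j^k|\le1/(1-\beta_0)$. Thus \eqref{Eq:guard2} holds for all $\beta\le\beta_0$ once $k$ is large.
\end{proof}

\section{Examples}\label{Sec:5}

Theorem~\ref{Th:lower} keeps the first coordinate small. This keeps the objective value large when the data come from a point source whose column cannot be imitated by the other columns.

\begin{lemma}\label{Lem:gap}
In either case of Theorem~\ref{Th:lower}, suppose also that $b=A\eone$ and that some set $I$ of rows satisfies
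\begin{equation}\label{Eq:sep}
\sum_{i\in I}(a_{i1}-a_{ij})\ge1/5,\qquad j=2,\dots,d .
\end{equation}
Then $\eone$ is the unique minimizer and $\Psi^\ast=0$. After increasing $d_0$ if necessary,
\[
\Psi(x^k)\ge1/50\qquad\text{for }0\le k\le e^{c\sqrt d}/\Lambda .
\]
\end{lemma}
\begin{proof}
Clearly $\Psi(\eone)=0$. For $x\ne0$ let $z=x/\|x\|_1$. Both $b$ and $Az$ are probability vectors, and $\sum_{i\in I}(b-Az)_i\ge(1-z_1)/5$. By \eqref{Eq:radial} and Pinsker's inequality,
\[
\Psi(x)\ge\varphi(\|x\|_1)+\tfrac2{25}(1-z_1)^2 .
\]
This proves uniqueness. If $x_1\le1/4$, then $\|x\|_1\le1/2$ or $z_1\le1/2$, and in both cases $\Psi(x)\ge1/50$. By \eqref{Eq:trap}, this covers $k\ge\sqrt d$ when $d$ is large. For $k\le\sqrt d$ and large $d$, \eqref{Eq:wbg} gives
\[
\|x^k\|_1\ge\frac{d-1}{(1+V)\sqrt d}\ge2,
\]
so that $\Psi(x^k)\ge\varphi(2)>1/50$.
\end{proof}

\subsection{Application to a Problem with Two Measurements}

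Consider the normalized problem
\begin{equation}\label{Eq:example}
A=\begin{pmatrix}3/4&1/2&\cdots&1/2\\1/4&1/2&\cdots&1/2\end{pmatrix}\in\R^{2\times d},\qquad b=\begin{pmatrix}3/4\\1/4\end{pmatrix}.
\end{equation}

\begin{corollary}\label{Cor:explicit}
Fix $\lambda\in(0,1]$ and $\beta_0,\eta,\rho\in(0,1)$.
\begin{enumerate}[(i)]
\item For all large $d$, problem \eqref{Eq:example} has a regular starting point from which BPGe satisfies $\Psi(x^k)-\Psi^\ast\ge1/50$ for all $k\le\frac23e^{c\sqrt d}$.
\item Fix $0<\varepsilon<1/50$. Over all normalized problems with $d$ unknowns and all regular starting points, the worst-case number of iterations needed to reach $\Psi(x^k)-\Psi^\ast\le\varepsilon$ is $\exp(\Theta(\sqrt d))$ for BPGe and $O(d\log d)$ for BPG.
\end{enumerate}
\end{corollary}
\begin{proof}
Assumption~\ref{Ass} holds with $\Gamma=3$ and $\Lambda=3/2$, and \eqref{Eq:sep} holds with $I=\{1\}$. So (i) follows from Theorem~\ref{Th:lower}(i) and Lemma~\ref{Lem:gap}. The upper bounds in (ii) follow from Theorem~\ref{Th:upper} and \eqref{Eq:BPG}.
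\end{proof}

The two extreme backgrounds allowed by \eqref{Eq:start} give further information. For $x_j^0=K/\sqrt d$ we have $\Delta=\Theta(\sqrt d)$, by \eqref{Eq:radial} and \eqref{Eq:gap}. Hence the factor $e^{C\Delta}$ in Theorem~\ref{Th:upper} cannot be replaced by $e^{o(\Delta)}$ times a polynomial in $d$. For $x_j^0=1/K$ we may absorb $x^0$ into the columns of $A$. This gives an equally slow unnormalized problem with starting point $(1,\dots,1)$, whose matrix entries lie between two positive constants independent of $d$.

The stopping rule of \cite{ZBMJC}, namely $\|x^k-x^{k-1}\|_2/\max\{1,\|x^k\|_2\}\le\texttt{TOL}$, does not detect the stagnation. Indeed, \eqref{Eq:phi1} and \eqref{Eq:w} give $\|x^k-x^{k-1}\|_2^2\le2D_k/\lambda^2$ for $k\ge2$, while $\sum_kD_k\le2d/(1-\rho)$. So the rule is met within $2+Cd/\texttt{TOL}^2$ iterations. For large $d$ and any $\texttt{TOL}\ge e^{-c\sqrt d/3}$, the run in Corollary~\ref{Cor:explicit}(i) therefore stops at a point whose gap is at least $1/50$.

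\subsection{Application to Random Problems}

We now draw the matrix from the distribution used in \cite[Section 5.1]{ZBMJC}, and we state the result in the original, unnormalized variables.

\begin{corollary}\label{Cor:random}
Fix parameters with $\bb+\eta>1$ and $\bb(1+\lambda)>1$. Let $m=m(d)$ satisfy $m/\log d\to\infty$ and $\log m=o(\sqrt d)$. Let $G\in\R^{m\times d}$ have independent entries, uniform on $[0,1]$, and consider \eqref{PLIP} with matrix $G$, data $b=G\eone$ and $L=\|b\|_1$. With probability tending to one as $d\to\infty$, the following holds. For every starting point with
\[
x_1^0=1,\qquad2K/\sqrt d\le x_j^0\le1/(2K)\quad(j\ge2),
\]
BPGe with stepsize $\lambda/L$ satisfies
\[
\Psi(x^k)-\Psi^\ast\ge L/50\qquad\text{for }0\le k\le e^{c\sqrt d/2},
\]
whereas BPG with the same stepsize satisfies $\Psi(x^N)-\Psi^\ast\le Ld(1+\log(1+N))/(\lambda N)$ for all $N\ge1$.
\end{corollary}
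\begin{proof}
Let $I:=\{i:G_{i1}>1/2\}$ and let $\alpha_j$ be the column sums of $G$. For each $j$, the variables $G_{ij}\mathbf 1_{\{i\in I\}}$, $i=1,\dots,m$, are independent and take values in $[0,1]$. Their mean is $3/8$ if $j=1$ and $1/4$ if $j\ge2$. By Hoeffding's inequality and a union bound, the inequalities
\[
|\alpha_j-m/2|\le0.005m\ \ \text{for all }j,\qquad\sum_{l\ge2}G_{il}\ge d/4\ \ \text{for all }i,
\]
\[
\sum_{i\in I}G_{i1}\ge0.37m,\qquad\sum_{i\in I}G_{ij}\le0.255m\ \ \text{for all }j\ge2
\]
hold outside an event of probability $de^{-\Omega(m)}+me^{-\Omega(d)}=o(1)$. Also, all entries are at least $1/(md^2)$ with probability at least $1-1/d$.

On the intersection of these events, the normalized matrix $a_{ij}=G_{ij}/\alpha_j$ satisfies Assumption~\ref{Ass} with $\Gamma=5$ and $\Lambda=2md^2$. It satisfies \eqref{Eq:sep} because $0.37/0.505-0.255/0.495>1/5$. As $L=\alpha_1$, the substitution \eqref{Eq:scale} fixes $x_1^0$ and multiplies the other coordinates by factors in $[1/2,2]$, so \eqref{Eq:start} holds. We apply Theorem~\ref{Th:lower}(ii) with $\xi=1$ and Lemma~\ref{Lem:gap}, noting that $\Lambda\le e^{c\sqrt d/2}$ for large $d$. The bound for BPG is \eqref{Eq:BPG}.
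\end{proof}

The values recommended in \cite{ZBMJC} are the stepsize $1/L$ and $\rho=0.99$, while $\beta_0$ and $\eta$ are not reported. With these values, the conditions on the parameters in Corollary~\ref{Cor:random} hold for all $1/2<\beta_0\le0.99$ and $1/2\le\eta<1$. The corollary is consistent with the experiments in \cite{ZBMJC}, which use dense random signals rather than a point source.

\section{Conclusions}\label{Sec:6}

On unregularized Poisson problems with regular starting points and fixed parameters, the extrapolation step of BPGe raises the worst-case number of iterations for a fixed small accuracy from $O(d\log d)$ to $\exp(\Theta(\sqrt d))$. The descent and residual estimates of \cite{ZBMJC} remain valid throughout the slow phase. They cannot, therefore, be upgraded to a polynomial bound on the objective gap over this class of starting points. The coordinatewise test \eqref{Eq:guard} restores the worst-case rate of BPG and, for a large enough threshold, eventually leaves the iteration unchanged.

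Our lower bounds are asymptotic in $d$, and we have not optimized the constants $c$ and $d_0$. They concern the backtracking rule of Algorithm 2 with a constant stepsize. We have not determined whether they extend to variants that restart the momentum or adapt the stepsize, such as those in \cite{MOPS,TFT,TTI}.

\end{document}
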